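# Multilevel Estimation of the Expected Information Gain at the Cost of a Single Expectation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected information gain (EIG) ranks experimental set-ups by how much they are expected to reveal about unknown parameters. It is a nested expectation, and for experiments modeled by partial differential equations (PDEs) each model evaluation is both expensive and inexact. For bounded forward models with additive Gaussian noise, we show that the nesting does not increase the order of the work. We first give a multilevel Monte Carlo estimator without inner samples. It equals a standard multilevel estimator up to a higher-order remainder, with explicit bounds that are free of all dimensions. We then show that parameter quadrature of any order $r$ gives an EIG estimator whose total work has the order of the corresponding multilevel rule for one ordinary expectation. If a solve with error $h^\eta$ costs $h^{-\gamma}$ and $\eta\ne r\gamma$, this work is $O(\mathrm{TOL}^{-\max\{1/r,\gamma/\eta\}})$. Earlier higher-order methods have the sum of these exponents in place of their maximum. The constant is independent of the number of observations if their amplitudes decay at a sufficient algebraic rate. A lower bound for all randomized algorithms shows that the work is optimal on $C^s$ classes, including the logarithmic factor in the critical case.

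## 1 Introduction

Before an expensive experiment is performed, one would like to know how informative it will be. The usual Bayesian measure is Lindley's expected information gain [17]. It is the expectation of a logarithm of another expectation. When the experiment is modeled by a PDE, a mesh of size $h$ adds a third approximation. We write $h^{-\gamma}$ for the work of one solve, $\eta_s$ and $\eta_w$ for the strong and weak convergence rates, and TOL for the error tolerance.

The double loop Monte Carlo estimator of Ryan [19] needs work of order $\mathrm{TOL}^{-3-\gamma/\eta_w}$ [5]. Beck, Dia, Espath and Tempone [6] introduced a multilevel double loop estimator with Laplace-based importance sampling. Their Theorem 1 bounds the variance of its level differences, asymptotically in the number of inner samples. The resulting work matches that of standard multilevel Monte Carlo (MLMC) [11] for moderate tolerances, but its bound is at best $\mathrm{TOL}^{-3}$ as $\mathrm{TOL}\to0$. Goda et al. [12] reached $\mathrm{TOL}^{-2}$ for exactly evaluated models. Du and Wang [10] reached it for discretized models by multi-index Monte Carlo.

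Faster rates require regularity in the parameter. Kaarnioja and Schillings [16] obtained nearly $\mathrm{TOL}^{-1}$ by quasi-Monte Carlo (QMC) for exactly evaluated models, with constants exponential in the number of observations. Bartuska, Liu and Tempone [4] obtained higher orders with a single-level median QMC method. With discretization, the multilevel QMC method of Bartuska et al. [3] costs nearly $\mathrm{TOL}^{-1-\gamma/\eta_w}$. The closest work to ours is that of Chen et al. [8], who insert a single-level approximation of the evidence into the entropy. With a QMC rule of order $r$, their forward solves cost nearly $\mathrm{TOL}^{-1/r-\gamma/\eta_w}$. They leave the cost of evaluating the entropy to future work.

In this work, we reduce the EIG to ordinary expectations with no loss in the order of the work. Theorem 1 replaces the variance estimate of [6] by a non-asymptotic one, for an estimator without inner samples. Theorem 2, our main result, treats quadrature of any order and also counts the evaluation of the entropy. Theorem 3 is a matching lower bound. For $\eta_s=\eta_w=\eta\neq r\gamma$, the comparison is as follows.

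| Method | Work bound |
|---|---|
| Multilevel double loop Monte Carlo [6] | $\mathrm{TOL}^{-3}$ at best |
| Multi-index Monte Carlo [10] | $\mathrm{TOL}^{-2}$ at best |
| Multilevel double loop QMC [3] | nearly $\mathrm{TOL}^{-1-\gamma/\eta}$ |
| Single-level rule of order $r$ [8] | nearly $\mathrm{TOL}^{-1/r-\gamma/\eta}$, solves only |
| Theorem 2 | $\mathrm{TOL}^{-\max\{1/r,\gamma/\eta\}}$, solves and arithmetic |

As for ordinary multilevel quadrature, orders $r>1/2$ require the level differences to be small in the norm that controls the quadrature error.

Several ingredients are known. Reusing model evaluations across outer samples goes back to Huan and Marzouk [15], and plug-in entropy estimation under Gaussian noise was analyzed by Goldfeld et al. [13]. The link between Gaussian mixtures, Hermite polynomials and moments is classical in information theory [21]; see [1] for other moment-based estimators. Bierig and Chernov [7] recover densities from multilevel moment estimates. We use anisotropic sparse grids as in [18]. The lower bound uses Bakhvalov's bump functions [2] at several scales, in the spirit of [14]. Our contributions are a stability estimate that tolerates the negative evidence produced by multilevel differences, a graded allocation of work among the moments, and the resulting sharp complexity.

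Section 2 states the problem and proves the stability estimate. Section 3 treats Monte Carlo sampling, and Section 4 treats general quadrature and optimality. Section 5 verifies the assumptions for a conductivity problem.

## 2 Problem setting

### 2.1 Bayesian optimal experimental design

The parameter $\theta$ has a prior on an arbitrary measurable space $\Theta$. For a fixed design, $N_e$ repetitions give observations $g(\theta)+\epsilon_i\in\mathbb R^q$ with independent errors $\epsilon_i\sim\mathcal N(0,\Sigma)$. Their mean is a sufficient statistic. After replacing $g$ by $\sqrt{N_e}\,\Sigma^{-1/2}g$, we may therefore use the data model
$$Y=g(\theta)+Z,\qquad Z\sim\mathcal N(0,\mathrm{Id}_q),$$
with $Z$ independent of $\theta$.

Let $\varphi$ be the density of $Z$. For a bounded random vector $X$ independent of $Z$, let $p$ be the density of $X+Z$, and set
$$I(X)=\mathbb E\log\frac{\varphi(Z)}{p(X+Z)}.$$
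The EIG is $I=I(g(\theta))$. As in [6], we seek an estimator $\mathcal I$ with
$$\mathbb P(|I-\mathcal I|\le\mathrm{TOL})\ge1-\delta. \tag{1}$$

### 2.2 Numerical approximation of the forward model

Let $g_\ell$ be the approximation on the mesh $h_\ell=2^{-\ell}$, with $g_\ell\to g$ in mean square. Put $I_\ell=I(g_\ell(\theta))$.

**Assumption 1.** There are positive constants $R,C_s,C_w,\gamma$ and $\eta_w\ge\eta_s>0$ such that the following hold.

- **Boundedness.** $|g_\ell|\le R$ for all $\ell$.
- **Weak convergence.** $|I-I_\ell|\le C_wh_\ell^{\eta_w}$ for all $\ell$.
- **Strong convergence.** $\mathbb E[|g_\ell-g_{\ell-1}|^2]^{1/2}\le C_sh_\ell^{\eta_s}$ for $\ell\ge1$.
- **Work.** Generating a parameter point and evaluating $g_\ell$ there costs at most $h_\ell^{-\gamma}$ units.

An arithmetic operation or an elementary function costs at most one unit. The weak condition is the one used in the bias estimate of [6]. For $\eta_w=\eta_s$ it follows from the other conditions, as shown after Lemma 2.

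### 2.3 Hermite expansion of the evidence

For $F:\mathbb R^q\to\mathbb R$, write $\langle F\rangle=\int F\varphi$ and $\|F\|=\langle F^2\rangle^{1/2}$. Let $H_\alpha$, $\alpha\in\mathbb N_0^q$, be the Hermite polynomials, which are orthogonal with $\|H_\alpha\|^2=\alpha!$. The likelihood ratio
$$k_x(y)=\frac{\varphi(y-x)}{\varphi(y)}=e^{x\cdot y-|x|^2/2}=\sum_\alpha\frac{x^\alpha H_\alpha(y)}{\alpha!}$$
satisfies
$$\langle k_xk_{x'}\rangle=e^{x\cdot x'},\qquad \langle k_x^n\rangle=e^{n(n-1)|x|^2/2}\quad(n\in\mathbb R). \tag{2}$$

Suppose that $|X|\le R$, and let $m_\alpha=\mathbb E X^\alpha$. The normalized evidence is
$$\rho=\frac p\varphi=\mathbb Ek_X=\sum_\alpha\frac{m_\alpha H_\alpha}{\alpha!}.$$
Define $\psi(t)=t\log|t|$ on all of $\mathbb R$, with $\psi(0)=0$, and let
$$D(x)=\tfrac12|x|^2-\langle k_x\log\rho\rangle.$$
This is the Kullback–Leibler divergence of $\mathcal N(x,\mathrm{Id}_q)$ from $p$. With $e_j$ the unit multi-indices, we thus have
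$$I(X)=\mathbb ED(X)=\tfrac12\sum_jm_{2e_j}-\langle\psi(\rho)\rangle. \tag{3}$$

The next lemma linearizes the last term. It does not require the approximation of $\rho$ to be positive.

**Lemma 1.** Let $\hat\rho\in L^2(\varphi)$ be real-valued, and let $\zeta=\hat\rho-\rho$. Then
$$\big\langle|\psi(\hat\rho)-\psi(\rho)-(1+\log\rho)\zeta|\big\rangle\le2e^{3R^2/4}\|\zeta\|^{3/2}. \tag{4}$$
Moreover, for a constant $C_R$ depending only on $R$,
$$\big\langle|\psi(\hat\rho)-\psi(\rho)|\big\rangle\le C_R\big(\|\zeta\|+\|\zeta\|^{3/2}\big),\qquad\|\psi(\rho)\|\le C_R. \tag{5}$$

*Proof.* The expression inside the absolute value in (4) equals $\rho\,G(\hat\rho/\rho)$, where $G(u)=u\log|u|-u+1$. We claim that $|G(u)|\le2|u-1|^{3/2}$.

- For $u\ge1$, we have $0\le G(u)=\int_1^u\log t\,dt\le\int_1^u\sqrt{t-1}\,dt$.
- For $0\le u\le1$, we have $0\le G(u)\le(1-u)^2$, because $\log u\le u-1$.
- For $u=-v<0$, we have $G(u)=1+v-v\log v$ and $|v\log v|\le(1+v)^{3/2}$.

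This proves the claim. By Hölder's inequality, the left side of (4) is at most
$$2\langle|\zeta|^{3/2}\rho^{-1/2}\rangle\le2\|\zeta\|^{3/2}\langle\rho^{-2}\rangle^{1/4}.$$
Jensen's inequality and (2) give $\langle\rho^n\rangle\le e^{n(n-1)R^2/2}$ for $n\in\{-2,2,4\}$. The case $n=-2$ proves (4). The bounds (5) follow from the Cauchy–Schwarz inequality, $|\log\rho|\le\rho+\rho^{-1}$ and $|\psi(\rho)|\le1+\rho^2$. ∎

**Lemma 2.** Let $|x|,|x'|\le R$, and let $\mu(y)=\mathbb E[X\mid X+Z=y]$.

(a) $\|k_x-k_{x'}\|^2\le(1+R^2)e^{R^2}|x-x'|^2$.

(b) $\nabla D(x)=x-\mathbb E\mu(x+Z)$. In particular, $|\nabla D(x)|\le2R$.

(c) For every bounded random vector $V$, with $(X,V)$ independent of $Z$,
$$\frac d{dt}I(X+tV)\Big|_{t=0}=\mathbb E[\nabla D(X)\cdot V].$$

*Proof.* By (2), the derivative of $k_x$ with respect to $x$ in a direction $v$ has squared norm $(|v|^2+(v\cdot x)^2)e^{|x|^2}$. Integrating along the segment from $x$ to $x'$ gives (a).

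Part (b) follows from $\langle k_x\log\rho\rangle=\mathbb E\log\rho(x+Z)$ and $\nabla\log\rho=\mu$.

For (c), apply (4) to $\hat\rho=\mathbb Ek_{X+tV}$. Here $\langle\zeta\rangle=0$, and $\|\zeta\|=O(|t|)$ by (a) with a larger radius. Hence (3) gives $I(X+tV)=\mathbb ED(X+tV)+O(|t|^{3/2})$, which we differentiate at $t=0$. ∎

Applying (b) and (c) along a segment gives $|I-I_\ell|\le2R\,\mathbb E|g-g_\ell|$. So strong convergence implies weak convergence with $\eta_w=\eta_s$.

## 3 Multilevel Single Loop Monte Carlo

### 3.1 The estimator

Let $\theta_{\ell,n}$ be independent prior samples. The standard MLMC estimator of $\mathbb Eu(g_L(\theta))$ is
$$\mathcal M[u]=\frac1{N_0}\sum_{n=1}^{N_0}u(g_0(\theta_{0,n}))+\sum_{\ell=1}^L\frac1{N_\ell}\sum_{n=1}^{N_\ell}\big[u(g_\ell(\theta_{\ell,n}))-u(g_{\ell-1}(\theta_{\ell,n}))\big].$$
We apply it to the evidence before taking the logarithm:
$$\hat\rho(y)=\mathcal M[x\mapsto k_x(y)],\qquad\mathcal I_{\rm MC}=\mathcal M\big[\tfrac12|x|^2\big]-\langle\psi(\hat\rho)\rangle.$$
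The remaining Gaussian integral needs no forward solves. In this section we follow the work model of [6], which charges only for solves. Section 4 accounts for the integral as well.

### 3.2 Bias, variance and work analysis

**Theorem 1.** Let Assumption 1 hold, and let $D_L$ be the function $D$ for $X=g_L(\theta)$. For all $L\ge0$ and all $N_\ell\ge1$,
$$\mathcal I_{\rm MC}=\mathcal M[D_L]+\mathcal R.$$
The first term has mean $I_L$ and variance $\sum_\ell V_\ell/N_\ell$, where
$$V_0\le4R^4,\qquad V_\ell\le4R^2C_s^2h_\ell^{2\eta_s}\quad(\ell\ge1).$$
The remainder satisfies
$$\mathbb E|\mathcal R|\le2e^{3R^2/2}\Big(\frac1{N_0}+(1+R^2)C_s^2\sum_{\ell=1}^L\frac{h_\ell^{2\eta_s}}{N_\ell}\Big)^{3/4}.$$

*Proof.* Let $\rho$ correspond to $g_L(\theta)$, and let $\zeta=\hat\rho-\rho$. Since $\langle\zeta\rangle=0$,
$$\langle\psi(\rho)+(1+\log\rho)\zeta\rangle=\langle\hat\rho\log\rho\rangle=\mathcal M[x\mapsto\langle k_x\log\rho\rangle].$$
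Thus (4) gives $|\mathcal R|\le2e^{3R^2/4}\|\zeta\|^{3/2}$.

By telescoping, $\mathbb E\hat\rho=\rho$, so $\zeta$ is a sum of independent centered elements of $L^2(\varphi)$. By (2) and Lemma 2(a),
$$\mathbb E\|\zeta\|^2\le e^{R^2}\Big(\frac1{N_0}+(1+R^2)C_s^2\sum_{\ell=1}^L\frac{h_\ell^{2\eta_s}}{N_\ell}\Big).$$
Jensen's inequality now gives the bound on $\mathcal R$.

The mean of $\mathcal M[D_L]$ is $I_L$ by (3). The variance bounds hold because $D_L$ is $2R$-Lipschitz on the ball of radius $R$, by Lemma 2(b). ∎

With $M$ inner samples on every level, the bound in [6, Theorem 1] is of order $h_\ell^{2\eta_s}/M+h_\ell^{2\eta_w}$. Each outer sample there needs of order $M$ solves, and the bias requires $M$ of order $\mathrm{TOL}^{-1}$. The product of the variance bound and the number of solves is therefore
$$h_\ell^{2\eta_s}+\mathrm{TOL}^{-1}h_\ell^{2\eta_w}.$$
Theorem 1 removes the second term, and it needs no derivatives of $g_\ell$. Under the usual allocation $\sum_\ell h_\ell^{2\eta_s}/N_\ell=O(\mathrm{TOL}^2)$, the entire effect of the nesting is a remainder of order $\mathrm{TOL}^{3/2}$.

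## 4 Multilevel Moment Quadrature

### 4.1 Quadrature in the parameter space

By (3), only monomials of the model output need to be integrated over $\Theta$. Write $g_{\ell,j}$ for the components of $g_\ell$, and put
$$\Delta_{0,\alpha}=g_0^\alpha,\qquad\Delta_{\ell,\alpha}=g_\ell^\alpha-g_{\ell-1}^\alpha\quad(\ell\ge1).$$

**Assumption 2.** There are $r,C_Q>0$ and $b\in(0,\infty)^q$ with $|g_{\ell,j}|\le b_j$ for all $\ell,j$, and with the following property. For all $\ell,N\ge0$ there is a linear rule $Q_{\ell,N}$ with at most $N$ nodes, where $Q_{\ell,0}=0$, such that
$$\mathbb E\big[|Q_{\ell,N}\Delta_{\ell,\alpha}-\mathbb E\Delta_{\ell,\alpha}|^2\big]^{1/2}\le C_Q\,b^\alpha h_\ell^{\eta_s}(N+1)^{-r}\qquad\text{for all }\alpha\neq0.$$

The rules are regarded as given. They may be deterministic or random, and their weights may be negative. Random rules are drawn independently. We set $\kappa=2$ if all rules with $N\ge1$ are unbiased, and $\kappa=1$ otherwise.

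For Monte Carlo sampling, Assumption 1 implies Assumption 2 with $r=1/2$, $\kappa=2$ and $b_j=2R$. Indeed, $|\Delta_{\ell,\alpha}|\le|\alpha|R^{|\alpha|-1}|g_\ell-g_{\ell-1}|$ for $\ell\ge1$. For higher orders, it suffices to check the regularity of the forward model.

**Lemma 3.** Let $\|\cdot\|_{\mathcal A}$ be a norm on an algebra of functions on $\Theta$, with $\sup|u|\le\|u\|_{\mathcal A}$ and $\|uv\|_{\mathcal A}\le\|u\|_{\mathcal A}\|v\|_{\mathcal A}$. Suppose that for each $N\ge1$ some rule with at most $N$ nodes has root mean square error at most $CN^{-r}\|u\|_{\mathcal A}$ for every $u$. If
$$\|g_{\ell,j}\|_{\mathcal A}\le b_j/2,\qquad\|g_{\ell,j}-g_{\ell-1,j}\|_{\mathcal A}\le Cb_jh_\ell^{\eta_s},$$
then Assumption 2 holds.

*Proof.* For $\ell\ge1$, exchanging the factors of the monomial one at a time gives
$$\|\Delta_{\ell,\alpha}\|_{\mathcal A}\le2C|\alpha|2^{-|\alpha|}b^\alpha h_\ell^{\eta_s}\le Cb^\alpha h_\ell^{\eta_s}.$$
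Also $\|\Delta_{0,\alpha}\|_{\mathcal A}\le b^\alpha$. This settles $N\ge1$. For $N=0$, use $|\mathbb Eu|\le\|u\|_{\mathcal A}$. ∎

With these rates, the usual multilevel work bound for one ordinary expectation is
$$W_*(\varepsilon)=\varepsilon^{-1/r}\times\begin{cases}1,&\eta_s>r\gamma,\\ |\log\varepsilon|^{1+1/(\kappa r)},&\eta_s=r\gamma,\\ \varepsilon^{-(\gamma-\eta_s/r)/\eta_w},&\eta_s<r\gamma.\end{cases} \tag{6}$$
For $r=1/2$ and $\kappa=2$, this is the MLMC bound in [11]. We shall attain (6) for the EIG.

### 4.2 The estimator and the choice of its parameters

Let $B\ge1$ satisfy
$$b_j\le Bj^{-(4r+4)},\qquad1\le j\le q. \tag{7}$$
For fixed $q$ this is no restriction, since $B$ can be enlarged. Our constants will depend on $q$ only through $B$. Increasing the $b_j$ preserves Assumption 2, so we assume equality in (7). Put
$$\sigma=2r+1,\qquad v_j=\tfrac12j^{-\sigma},\qquad c_j=\frac{b_j}{v_j}=2Bj^{-\sigma-2},\qquad t_j=\frac{j^\sigma}{4B}.$$
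Then $\sum_jb_jt_j\le\sum_jc_jt_j\le\pi^2/12<1$. Fix $\tau$ with
$$1/\sigma<\tau<\min\{1,1/(2r)\}.$$

Let $\varepsilon>0$ be small. It will be a fixed multiple of TOL. In Sections 4.2 and 4.3, the constants $C$ and the terms $o(1)$, as $\varepsilon\to0$, depend only on $B,C_Q,C_w,r,\eta_s,\eta_w,\gamma$.

**Levels.** Let $L$ be the smallest level with $C_wh_L^{\eta_w}\le\varepsilon$. Define
$$\omega_\ell=h_\ell^{\kappa(\eta_s-r\gamma)/(1+\kappa r)},\qquad\Omega=\sum_{\ell=0}^L\omega_\ell,\qquad\varepsilon_\ell=\varepsilon\Big(\frac{\omega_\ell}\Omega\Big)^{1/\kappa},\qquad n_\ell=\Big(\frac{h_\ell^{\eta_s}}{\varepsilon_\ell}\Big)^{1/r}.$$
Substitution and summation of the geometric series $\Omega$ give
$$\sum_{\ell=0}^L\varepsilon_\ell^\kappa=\varepsilon^\kappa,\qquad\sum_{\ell=0}^Ln_\ell h_\ell^{-\gamma}=\varepsilon^{-1/r}\Omega^{1+1/(\kappa r)}\le CW_*(\varepsilon). \tag{8}$$

**Moments.** Computing every moment from every node would multiply the arithmetic work by an unbounded factor. We therefore give less influential moments fewer nodes. Partition the nonzero multi-indices into the classes
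$$\Lambda_k=\{\alpha:2^{-k-1}<v^\alpha\le2^{-k}\},\qquad k\ge1.$$
Let $K=\lceil\log_2(1/\varepsilon)\rceil$ and $\Lambda=\bigcup_{k\le K}\Lambda_k$. For $\alpha\in\Lambda_k$ with $k\le K$, set
$$\hat m_\alpha=\sum_{\ell=0}^LQ_{\ell,N_{\ell,k}}\Delta_{\ell,\alpha},\qquad N_{\ell,k}=\lfloor2^{-k/r}n_\ell\rfloor. \tag{9}$$
All moments in one class share their nodes. Put $\hat m_0=1$, set all other $\hat m_\alpha$ to zero, and define the polynomial
$$\hat\rho=\sum_\alpha\hat m_\alpha H_\alpha/\alpha!.$$
Let $J$ be the largest coordinate occurring in $\Lambda$. Since $v_J>2^{-K-1}$, we have $J\le2/\varepsilon$.

**Outer rule.** Let $T=\sqrt{6\log(1/\varepsilon)}$. Let $U_n$ be the $(n+1)$-point Gauss rule for the standard normal law conditioned on $[-T,T]$, and put $U_{-1}=0$. These univariate rules do not depend on the model, and we regard them as tabulated. With $\lambda_j=1+t_j/T$, define
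$$\Gamma=\{\nu\in\mathbb N_0^J:\lambda^\nu\le1/\varepsilon\},\qquad\mathcal S=\sum_{\nu\in\Gamma}\bigotimes_{j=1}^J(U_{\nu_j}-U_{\nu_j-1}).$$
The estimator is
$$\mathcal I_{\rm MQ}=\tfrac12\sum_j\hat m_{2e_j}-\mathcal S[\psi(\hat\rho)].$$

### 4.3 Error and work analysis

In this subsection, $m_\alpha$ and $\rho$ refer to $X=g_L(\theta)$. Note that $|X|^2\le\sum_jb_j^2\le2B^2$.

**Lemma 4.** For all $\alpha$,
$$\mathbb E[|\hat m_\alpha-m_\alpha|^2]^{1/2}\le C\varepsilon c^\alpha.$$
Moreover, $|\Lambda|\le C\varepsilon^{-\tau}$, and evaluating (9) for all $\alpha\in\Lambda$ costs at most $CW_*(\varepsilon)$.

*Proof.* We first show that formula (9), used with any $k\ge0$ and any $\alpha\ne0$, satisfies
$$\mathbb E[|\hat m_\alpha-m_\alpha|^2]^{1/2}\le C2^k\varepsilon b^\alpha. \tag{10}$$
Since $N_{\ell,k}+1\ge2^{-k/r}n_\ell$, the error on level $\ell$ is at most $C_Qb^\alpha2^k\varepsilon_\ell$. For $\kappa=1$, the triangle inequality and (8) give (10).

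For $\kappa=2$, the levels with $N_{\ell,k}\ge1$ have independent centered errors. Their mean squares add, and (8) applies. Each level with $N_{\ell,k}=0$ contributes at most $C_Qb^\alpha h_\ell^{\eta_s}$. These bounds decay geometrically, so their sum is at most $C$ times the first of them. On any such level, $h_\ell^{\eta_s}=\varepsilon_\ell n_\ell^r<2^k\varepsilon$. This proves (10).

For $\alpha\in\Lambda_k$ we have $2^kb^\alpha\le c^\alpha$. For nonzero $\alpha\notin\Lambda$ we have $|m_\alpha|\le b^\alpha=v^\alpha c^\alpha\le\varepsilon c^\alpha$. The error bound follows.

Because $\sigma\tau>1$,
$$\sum_\alpha(v^\alpha)^\tau=\prod_j(1-v_j^\tau)^{-1}\le C.$$
Hence $|\Lambda_k|\le C2^{\tau k}$, which also bounds $|\Lambda|$. Every $\alpha\in\Lambda_k$ has $|\alpha|\le k$, since $v^\alpha\le2^{-|\alpha|}$. A node of class $k$ therefore needs at most two solves and $Ck2^{\tau k}$ further operations. The total is at most
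$$C\sum_{k\ge1}k2^{(\tau-1/r)k}\sum_{\ell=0}^Ln_\ell h_\ell^{-\gamma}\le CW_*(\varepsilon).\qquad∎$$

Let $\langle\cdot\rangle_T$ denote the Gaussian average conditioned on $\max_{j\le J}|y_j|\le T$. Let $\mathcal E\subset\mathbb C^J$ be the product of the closed filled ellipses with foci $\pm T$ and semi-axes $T(\lambda_j\pm\lambda_j^{-1})/2$. On $\mathcal E$,
$$|\operatorname{Im}y_j|\le t_j,\qquad|y_j|\le T+t_j. \tag{11}$$

**Lemma 5.** The rule $\mathcal S$ uses at most $\varepsilon^{-\tau-o(1)}$ function values. If $F$ is holomorphic near $\mathcal E$ and $|F|\le M$ on $\mathcal E$, then
$$|\mathcal SF-\langle F\rangle_T|\le M\varepsilon^{2-\tau-o(1)}.$$

*Proof.* In one variable, a holomorphic function bounded by $M$ on the $j$th ellipse has $i$th Chebyshev coefficient at most $2M\lambda_j^{-i}$ in modulus [20, Theorem 8.1]. For $n\ge1$, the functional $U_n-U_{n-1}$ has norm at most 2 and vanishes on polynomials of degree below $2n$. Its value on such a function is therefore at most $4M\lambda_j^{-2n}/(1-\lambda_j^{-1})$. The rule $U_0$ is evaluation at zero. Treating the variables successively gives
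$$\Big|\bigotimes_j(U_{\nu_j}-U_{\nu_j-1})F\Big|\le M\lambda^{-2\nu}\prod_{j:\nu_j\ge1}\frac4{1-\lambda_j^{-1}}.$$
The series of these differences over all $\nu$ converges absolutely. Its sum is $\langle F\rangle_T$, because its partial sums over cubes are tensor Gauss rules.

The term with index $\nu$ uses at most $\prod_j(2\nu_j+1)$ values. Set
$$A=\prod_{j\le J}\Big(1+\frac4{1-\lambda_j^{-1}}\sum_{n\ge1}(2n+1)\lambda_j^{-\tau n}\Big).$$
On $\Gamma$ we have $1\le\varepsilon^{-\tau}\lambda^{-\tau\nu}$, so the number of values is at most $\varepsilon^{-\tau}A$. Outside $\Gamma$ we have $\lambda^{-2\nu}\le\varepsilon^{2-\tau}\lambda^{-\tau\nu}$, so the error is at most $M\varepsilon^{2-\tau}A$.

It remains to bound $A$. Let $j_0=(4BT)^{1/\sigma}$, so that $\lambda_j=1+(j/j_0)^\sigma$. Each factor with $j\le j_0$ is at most $CT^3$, because $\lambda_j\ge1+1/(4BT)$. Each factor with $j>j_0$ is at most $1+C(j_0/j)^{\sigma\tau}$, because $\lambda_j\ge2$. Since $\sigma\tau>1$,
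$$\log A\le Cj_0\log T\le CT\log T=o(\log(1/\varepsilon)).\qquad∎$$

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $0<\delta<1$.

(a) There are constants $C$ and $\mathrm{TOL}_0$ such that, for $\mathrm{TOL}\le\mathrm{TOL}_0$, the estimator $\mathcal I_{\rm MQ}$ with a suitable $\varepsilon\propto\mathrm{TOL}$ satisfies (1). Its total work, including all arithmetic, is at most
$$C\,W_*(\mathrm{TOL}).$$
The constants depend only on $B,C_Q,C_w,r,\eta_s,\eta_w,\gamma,\delta$, and not otherwise on $q$ or $\Theta$.

(b) If only forward solves are charged, there is an estimator with the same guarantees whose constants depend on $\sum_jb_j^2$ in place of $B$.

*Proof.* (a) By (3),
$$\begin{aligned}\mathcal I_{\rm MQ}-I={}&(I_L-I)+\tfrac12\sum_j(\hat m_{2e_j}-m_{2e_j})+\big(\langle\psi(\rho)\rangle-\langle\psi(\rho)\rangle_T\big)\\&+\langle\psi(\rho)-\psi(\hat\rho)\rangle_T+\big(\langle\psi(\hat\rho)\rangle_T-\mathcal S[\psi(\hat\rho)]\big).\end{aligned} \tag{12}$$

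*The first four terms.* The first term is at most $\varepsilon$ in modulus. By Lemma 4, the second has mean absolute value at most $C\varepsilon\sum_jc_j^2\le C\varepsilon$.

The set removed in $\langle\cdot\rangle_T$ has Gaussian measure $\chi\le2Je^{-T^2/2}\le4\varepsilon^2$. By the Cauchy–Schwarz inequality and (5), the third term is at most
$$\|\psi(\rho)\|\big(\chi/(1-\chi)\big)^{1/2}\le C\varepsilon.$$

Orthogonality and Lemma 4 give
$$\mathbb E\|\hat\rho-\rho\|^2\le C\varepsilon^2\sum_\alpha\frac{c^{2\alpha}}{\alpha!}=C\varepsilon^2\exp\Big(\sum_jc_j^2\Big)\le C\varepsilon^2. \tag{13}$$
For small $\varepsilon$ we have $\langle|F|\rangle_T\le2\langle|F|\rangle$. Thus (5) and (13) bound the mean absolute value of the fourth term by $C\varepsilon$. The sum of the first four terms therefore has mean absolute value at most $C_0\varepsilon$.

*The last term.* We show that, with high probability, $\hat\rho$ stays in the right half-plane on $\mathcal E$. Regard $\mathcal E$ as a subset of $\mathbb C^q$ by setting the remaining coordinates to zero. If $|x_j|\le b_j$ for all $j$ and $y\in\mathcal E$, then (11) gives $|\operatorname{Im}(x\cdot y)|\le1$ and $|x\cdot y|\le CT$. Since $\cos1>0$, averaging $k_x(y)$ yields
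$$e^{-C_1T}\le\operatorname{Re}\rho\le|\rho|\le e^{C_1T}\qquad\text{on }\mathcal E.$$

For a scalar standard normal $Z_1$, we have $H_n(y)=\mathbb E(y+iZ_1)^n$ and $\mathbb Ee^{a|Z_1|}\le e^{a+a^2/2}$ for $a\ge0$. With (11), these facts give
$$\sum_\alpha\frac{c^\alpha}{\alpha!}\sup_{\mathcal E}|H_\alpha|\le\prod_j\mathbb Ee^{c_j(T+t_j+|Z_1|)}\le e^{CT}.$$
In particular, the Hermite series of $\rho$ converges uniformly on $\mathcal E$. Lemma 4 then gives
$$\mathbb E\sup_{\mathcal E}|\hat\rho-\rho|\le C\varepsilon e^{CT}.$$

Now $e^{CT}=\varepsilon^{-o(1)}$. By Markov's inequality, outside an event of probability at most $\varepsilon^{1-o(1)}$,
$$\sup_{\mathcal E}|\hat\rho-\rho|\le\tfrac12e^{-C_1T}.$$
In that case $\operatorname{Re}\hat\rho\ge\frac12e^{-C_1T}$ on $\mathcal E$. With the principal logarithm, $\hat\rho\log\hat\rho$ is then holomorphic near $\mathcal E$, is bounded by $e^{CT}$ there, and equals $\psi(\hat\rho)$ at real points. By Lemma 5, the last term in (12) is at most $\varepsilon^{2-\tau-o(1)}$. Since $\tau<1$, this is at most $\varepsilon$ for small $\varepsilon$.

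Take $\varepsilon=\mathrm{TOL}/(1+2C_0/\delta)$. The sum of the first four terms exceeds $2C_0\varepsilon/\delta$ in modulus with probability at most $\delta/2$. For small TOL, the exceptional event above also has probability at most $\delta/2$. This proves (1).

*Work.* The moments cost $CW_*(\varepsilon)$ by Lemma 4. Every index in $\Lambda$ or $\Gamma$ has total degree bounded by a power of $\log(1/\varepsilon)$. The same bound holds for the number of nonzero coordinates of an outer node. We store indices and nodes sparsely.

The weights $v_j$ and $\lambda_j$ are monotone in $j$, so a depth-first search lists both index sets with polylogarithmic work per element. One evaluation of $\hat\rho$ costs $|\Lambda|\varepsilon^{-o(1)}$. By Lemmas 4 and 5, all of this costs at most $\varepsilon^{-2\tau-o(1)}$. Since $2\tau<1/r$, this is $o(W_*(\varepsilon))$.

(b) Keep the original $b$. Use (9) with $k=0$, and with the same nodes, for every $\alpha\ne0$. Then $\hat\rho$ is a constant plus a finite linear combination of functions $k_x$. Return $\frac12\sum_j\hat m_{2e_j}-\langle\psi(\hat\rho)\rangle$.

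The solves cost $CW_*(\varepsilon)$ by (8). The constants in (8) and (10) do not involve $B$. By (10),
$$\mathbb E\|\hat\rho-\rho\|^2\le C\varepsilon^2e^{|b|^2},\qquad\sum_j\mathbb E|\hat m_{2e_j}-m_{2e_j}|\le C\varepsilon|b|^2.$$
The claim follows from (5) with $R=|b|$ and Markov's inequality. ∎

If the rules $Q_{\ell,N}$ are deterministic, then so is the estimator, and its error is at most TOL with certainty.

### 4.4 Computational work discussion

The exponent in (6) is always smaller than the single-level exponent $1/r+\gamma/\eta_w$. If $\eta_s=\eta_w=\eta<r\gamma$, then $W_*(\mathrm{TOL})=\mathrm{TOL}^{-\gamma/\eta}$, which is the order of one forward solve with accuracy TOL. We now show that (6) cannot be improved in general.

Let $q=1$, let the prior be uniform on $[0,1]^d$, and let $s\ge0$ be an integer. Write $\|u\|_{C^s}=\max_{|\nu|\le s}\sup|\partial^\nu u|$. Let $\mathcal F_s$ be the class of hierarchies $(g_\ell)$, with $g=\lim g_\ell$, such that
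$$\|g_0\|_{C^s}\le2,\qquad\|g_\ell-g_{\ell-1}\|_{C^s}\le h_\ell^{\eta_s},\qquad|I-I_\ell|\le h_\ell^{\eta_w}.$$

The norm $2^s\|\cdot\|_{C^s}$ is submultiplicative. The classical randomized rule for this norm integrates a piecewise polynomial interpolant exactly and applies Monte Carlo to the residual, which has size $O(N^{-s/d})$. For $s=0$ or small $N$, one uses plain Monte Carlo. The rule is unbiased, so Lemma 3 and Theorem 2 apply uniformly on $\mathcal F_s$ with
$$r=s/d+1/2,\qquad\kappa=2.$$

**Theorem 3.** Let $\delta<1/2$. Consider an adaptive randomized algorithm that accesses the model through values $g_\ell(\theta)$, pays $h_\ell^{-\gamma}$ for each, and spends at most $W$. If it satisfies (1) for every member of $\mathcal F_s$, and TOL is small enough, then
$$W\ge c\,W_*(\mathrm{TOL}).$$
Here $c>0$ depends only on $s,d,\eta_s,\eta_w,\gamma,\delta$.

*Proof.* Taking the median of a fixed number of independent runs reduces the failure probability to any prescribed constant. It therefore suffices to treat one sufficiently small $\delta$. The notation below is local to this proof.

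*Step 1: monotonicity.* Let $X=\theta_1+u(\theta)$, where $0\le u\le1/4$ and $u=0$ for $\theta_1<3/4$. Then $0\le X\le5/4$. The derivative $\mu'$ is a posterior variance, so it lies in $[0,25/64]$. Lemma 2(b) gives $1/2\le D''\le1$, and it also gives $\mathbb ED'(X)=0$. For $3/4\le x\le5/4$, it follows that
$$\frac54\ge D'(x)\ge\frac12\mathbb E(x-X)_+-\mathbb E(X-x)_+\ge\frac12\cdot\frac9{32}-\frac18=\frac1{64}.$$
Suppose that $u$ is increased by a function $V\ge0$ and still meets these constraints. By Lemma 2(c), applied along the segment, the EIG increases by an amount between $\frac1{64}\mathbb EV$ and $\frac54\mathbb EV$.

*Step 2: a random hierarchy.* Let $K_0\ge1$ be a constant chosen below. For small $\varepsilon$, let $L$ be the largest level with $h_L^{\eta_w}\ge K_0\varepsilon$. In the three cases of (6), respectively, let
$$\mathcal L=\{0\},\qquad\mathcal L=\{0,\dots,L\},\qquad\mathcal L=\{L\},$$
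and put $P=|\mathcal L|$.

For $\ell\in\mathcal L$, let $n_\ell$ be the smallest $d$th power of an integer that is at least $(h_\ell^{\eta_s}\sqrt P/\varepsilon)^{1/r}$. The latter number is at least 1, because $\eta_s\le\eta_w$. Hence $n_\ell$ exceeds it by a factor of at most $2^d$.

Divide $[3/4,1]^d$ into $n_\ell$ equal cubes. Inside each, place a rescaled copy $\phi_{\ell,i}$ of a fixed smooth nonnegative bump, with height $c_0h_\ell^{\eta_s}n_\ell^{-s/d}$. Choose $c_0$ so small that every combination of the level-$\ell$ bumps with coefficients in $[-1,1]$ has $C^s$ norm at most $(1-2^{-\eta_s})h_\ell^{\eta_s}/4$. The integral $w_\ell$ of one bump satisfies
$$n_\ell w_\ell^2\asymp h_\ell^{2\eta_s}n_\ell^{-2r}\asymp\varepsilon^2/P, \tag{14}$$
with constants independent of $K_0$.

For an array of bits $z=(z_{\ell,i})$, put
$$g^z=\theta_1+\sum_{\ell,i}z_{\ell,i}\phi_{\ell,i},\qquad\Phi(z)=I(g^z(\theta)).$$
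By Step 1, switching on a bit of level $\ell$ increases $\Phi$ by an amount comparable to $w_\ell$. For independent uniform bits, (14) and the bounded differences inequality give
$$\mathbb V[\Phi]\le C\varepsilon^2,\qquad\mathbb E|\Phi-\mathbb E\Phi|^4\le C\varepsilon^4. \tag{15}$$
These bounds persist if any of the bits are held fixed.

Draw independent uniform arrays $z$ and $z'$. Define $g_\ell$ by using the bits of $z$ on levels up to $\ell$ and those of $z'$ on higher levels. Then $g_\ell=g=g^z$ for $\ell\ge L$, and both $C^s$ conditions of $\mathcal F_s$ hold. Each mixed array is uniform, so (15) gives $\mathbb E|I-I_\ell|^2\le C\varepsilon^2$. By Chebyshev's inequality,
$$\mathbb P\big((g_\ell)\notin\mathcal F_s\big)\le\sum_{\ell<L}C\varepsilon^2h_\ell^{-2\eta_w}\le C/K_0^2. \tag{16}$$

*Step 3: the information obtained.* Run the algorithm on this hierarchy, stopping it with output zero if it would exceed its budget. Reveal $z'$ for free. At a query $(\ell,\theta)$, reveal, for each $k\in\mathcal L$ with $k\le\ell$, the bit of $z$ belonging to the cube that contains $\theta$, if there is one. This information determines the answer to the query.

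Let $o_k$ be the number of bits revealed on level $k$. Summing a geometric series for each query gives
$$\sum_{k\in\mathcal L}o_kh_k^{-\gamma}\le W/(1-2^{-\gamma}).$$
In all three cases, $n_kh_k^{-\gamma}\asymp W_*(\varepsilon)/P$ for $k\in\mathcal L$, with constants that may depend on $K_0$. Suppose that $W\le c'W_*(\varepsilon)$ for a sufficiently small $c'=c'(K_0)$. Then
$$\sum_{k\in\mathcal L}o_k/n_k\le P/2.$$

Condition on the algorithm's random seed and on everything revealed. The output is now a fixed number $t$, and the unrevealed bits are independent and uniform. The functions $2z_{k,i}-1$ of those bits are orthonormal and centered. By Step 1, the inner product of $\Phi$ with each of them is at least $w_k/128$. Bessel's inequality and (14) give
$$\mathbb V[\Phi]\ge128^{-2}\sum_{k\in\mathcal L}(n_k-o_k)w_k^2\ge c_1\varepsilon^2.$$
Together with (15), this implies $\mathbb E(\Phi-t)^4\le C\big(\mathbb E(\Phi-t)^2\big)^2$. The Paley–Zygmund inequality then yields
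$$\mathbb P\big((\Phi-t)^2>c_1\varepsilon^2/2\big)\ge c_2>0.$$
The constants $c_1$ and $c_2$ do not depend on $K_0$ or on the conditioning.

Choose $K_0$ so that (16) is at most $c_2/2$, and choose $\varepsilon$ by $c_1\varepsilon^2/2=\mathrm{TOL}^2$. With probability at least $c_2/2$, the hierarchy lies in $\mathcal F_s$ and the error exceeds TOL. This contradicts (1) when $\delta<c_2/2$. Hence $W>c'W_*(\varepsilon)\ge cW_*(\mathrm{TOL})$. ∎

## 5 Application to a conductivity problem

### 5.1 Configuration of the experiment

On a bounded convex polygon or polyhedron, consider
$$-\nabla\cdot(a(\theta)\nabla u)=f,\qquad a(\theta)=\bar a+\sum_{i=1}^d\theta_ia_i,$$
with $f\in L^2$ and zero boundary values. Let the prior be uniform on $[-\frac12,\frac12]^d$. Assume that $a(\theta)\ge a_{\min}>0$, that $\bar a\in W^{1,\infty}$, and that $\|a_i\|_{W^{1,\infty}}\le\beta_i$. Here $\beta$ is a fixed positive sequence with $\sum_{i\ge1}\beta_i^{1/r}<\infty$ for some $r>1$.

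The observations are $g_j(\theta)=\int f_ju(\theta)$ with $f_j\in L^2$. The approximations $g_\ell$ use piecewise linear finite elements on quasi-uniform meshes.

### 5.2 Verification of the assumptions and resulting work

Let $\mathcal O$ consist of the complex points $\theta+w$ with $\theta$ in the parameter cube and $\sum_i\beta_i|w_i|<a_{\min}/2$. On $\mathcal O$, the coefficient has real part at least $a_{\min}/2$ and is bounded in $W^{1,\infty}$. The exact and discrete solutions are therefore holomorphic in the parameter.

The identity $-\Delta u=(f+\nabla a\cdot\nabla u)/a$ gives a uniform $H^2$ bound, and the same holds for the dual problem. Céa's lemma and duality then yield
$$\sup_{\mathcal O}|g_{\ell,j}|\le C\|f_j\|_{L^2},\qquad\sup_{\mathcal O}|g_{\ell,j}-g_j|\le C\|f_j\|_{L^2}h_\ell^2.$$

Let $\mathcal A$ be the algebra of bounded holomorphic functions on $\mathcal O$, with the supremum norm. Cauchy's estimate with radii $a_{\min}\nu_i/(4|\nu|\beta_i)$ gives, on the parameter cube,
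$$|\partial^\nu F|\le\|F\|_{\mathcal A}\,|\nu|!\,(4e\beta/a_{\min})^\nu.$$

We use the following result of Dick et al. [9, Theorem 3.1]. For $\tilde\beta\in\ell^{1/r}$ with $r>1$, there are interlaced polynomial lattice rules with $N=2^m$ nodes whose error is at most $CMN^{-r}$ whenever $|\partial^\nu F|\le M|\nu|!\tilde\beta^\nu$ for all $\nu$. The constant is independent of $d$.

Thus Lemma 3 applies with $\eta_s=\eta_w=2$. For a solver with $\gamma\ge2$ we have $\eta_s<r\gamma$, and Theorem 2 gives a deterministic estimator with total work
$$O(\mathrm{TOL}^{-\gamma/2}).$$
In the work units of Assumption 1, the constant is independent of $d$. It is also independent of $q$ if $\|f_j\|_{L^2}\le Cj^{-4r-4}$.

For example, let $\gamma=2$ and $r=2$. The total work is then $O(\mathrm{TOL}^{-1})$. For these rates, the bounds in [10] and [3] are $\mathrm{TOL}^{-2}$ and nearly $\mathrm{TOL}^{-2}$. The bound in [8] is nearly $\mathrm{TOL}^{-3/2}$ for the solves alone.

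## 6 Conclusion

For bounded forward models with Gaussian noise, the EIG can be computed with the multilevel work of one ordinary expectation. This holds for parameter quadrature of every order, with all arithmetic counted, and the work is optimal on the classes $\mathcal F_s$. The reduction applies the multilevel rule to the evidence and takes the logarithm only afterwards.

The results concern a fixed noise level. Our constants grow exponentially with the signal-to-noise ratio, so Laplace-based methods may remain preferable for very informative experiments at moderate tolerances. We have not optimized the decay exponent in (7), and we have not tested the estimators numerically.
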